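# Optimal Number of Observables in Thermodynamic Uncertainty Relations for Quantum $f$-Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The means and covariances of $k$ observables in two states bound the divergence between the states from below. We ask how large $k$ must be, in the worst case over finite-dimensional states, for such a bound to come within $\varepsilon$ of the divergence. The observables may be tailored to the states, their moments (mean commutators included) are known exactly, and any inequality valid for all states and observables may be used. For Petz $f$-divergences whose $\chi^2_\lambda$ weight is comparable to $\lambda^\alpha(1-\lambda)^\beta$ with $\alpha,\beta>0$, such as the Hellinger divergence, the answer is asymptotic to $(\alpha^{-1}+\beta^{-1})\ln^2(1/\varepsilon)/(2\pi^2)$. For commuting states it is asymptotically half of this. For the relative entropy of states with $C^{-1}\sigma\le\rho\le C\sigma$ and fixed $C>1$, the orders differ: $O(\ln(1/\varepsilon))$ observables suffice for commuting states, while general states need $\Theta(\ln^2(1/\varepsilon))$. An explicit matrix uncertainty relation attains these rates. Without the mean commutators, the worst-case error does not tend to zero.

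---

**Introduction.—** Thermodynamic uncertainty relations (TURs) turn measured fluctuations into lower bounds on dissipation [1,2]. Salazar [3] unified many quantum TURs by writing a Petz divergence [4] with operator convex generator as a mixture,

$$
D_f(\rho\|\sigma)=\int_0^1 w_f(\lambda)\,\chi^2_\lambda(\rho\|\sigma)\,d\lambda,\qquad
\chi^2_\lambda(\rho\|\sigma)=\sum_{ij}\frac{(p_i-q_j)^2\,|o_{ij}|^2}{(1-\lambda)p_i+\lambda q_j}. \tag{1}
$$

Here $p_i,q_j$ are the eigenvalues of $\rho,\sigma$, the overlaps of their eigenvectors are $o_{ij}=\langle p_i|q_j\rangle$, and $0/0:=0$. Earlier forms of (1) appear in [5,6].

The resulting TUR is the best possible for the mean and variance of one observable. For a given pair of states, however, even the best observable can leave much of $D_f$ undetected. The usual remedy is to add observables [7–9]. How many are needed? We make this question precise in two steps. All Hilbert spaces are finite-dimensional, with no bound on the dimension.

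*Step 1 (What the moments certify).* For Hermitian $\theta_1,\dots,\theta_k$, the *data* are the numbers $\langle\theta_\mu\rangle$ and $\langle\theta_\mu\theta_\nu\rangle$ in both states. Their imaginary parts give the mean commutators. Define

$$
D_f^{\rm cert}:=\inf\{D_f(\rho'\|\sigma'):\ (\rho',\sigma',\theta')\text{ has the same data}\}. \tag{2}
$$

No inequality in these moments that holds for all states and observables can certify more than (2).

*Step 2 (Counting observables).* Let $N_f(\varepsilon)$ be the least $k$ such that every pair of states admits $k$ observables with $D_f^{\rm cert}\ge D_f(\rho\|\sigma)-\varepsilon$. Let $N_f^{\rm c}(\varepsilon)$ be the same number for commuting pairs.

Our first main result determines both numbers, including the leading constant.

**Theorem 1.** *Suppose $w_f(\lambda)/[\lambda^\alpha(1-\lambda)^\beta]$ is bounded above and below by positive constants, where $\alpha,\beta>0$. Then, as $\varepsilon\to0$,*

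$$
N_f^{\rm c}(\varepsilon)\sim\Big(\frac1\alpha+\frac1\beta\Big)\frac{\ln^2(1/\varepsilon)}{4\pi^2},
\qquad
N_f(\varepsilon)\sim 2\,N_f^{\rm c}(\varepsilon). \tag{3}
$$

The relative entropy has $w_f=\lambda$ and is unbounded, so we restrict the states. Fix $C>1$. Define $N_C$ and $N_C^{\rm c}$ as in Step 2, for the relative entropy and for full-rank pairs with $C^{-1}\sigma\le\rho\le C\sigma$. The infimum (2) remains unrestricted. Our second main result is a difference in order.

**Theorem 2.** *For every fixed $C>1$, as $\varepsilon\to0$, one has $N_C^{\rm c}(\varepsilon)=O(\ln(1/\varepsilon))$, whereas*

$$
\frac{1}{2\pi^2}-o(1)\ \le\ \frac{N_C(\varepsilon)}{\ln^2(1/\varepsilon)}\ \le\ \frac{3}{4\pi^2}+o(1). \tag{4}
$$

All the upper bounds come from one TUR. Put $x_\mu=\langle\theta_\mu\rangle_\rho-\langle\theta_\mu\rangle_\sigma$ and $Y_{\mu\nu}=\langle\theta_\mu\theta_\nu\rangle_\rho-\langle\theta_\mu\rangle_\rho\langle\theta_\nu\rangle_\rho$, and define $Z$ likewise for $\sigma$. Then, with the generalized inverse,

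$$
D_f(\rho\|\sigma)\ge\int_0^1w_f(\lambda)\,h_\lambda\,d\lambda,\qquad
h_\lambda=x^T\big[(1-\lambda)Y^T+\lambda Z+\lambda(1-\lambda)xx^T\big]^{-1}x. \tag{5}
$$

Inequality (5) is close to known results. Bach [10] studies its classical form and optimizes the features numerically. Salazar [9] obtains a relative-entropy version from Hermitian witnesses. The non-Hermitian witnesses used here go back to Pusz–Woronowicz and Kosaki [11,12], and they underlie the device-independent bounds of [13]. Mean commutators also enter the joint-measurement TURs of [14].

The exponent in the first formula of (3) is familiar from rational approximation [15,16]. In particular, it matches the quadrature rate for operator convex functions in Corollary 1 of Faust and Fawzi [17]. Our constructions adapt these methods.

The main contribution is the converse. To our knowledge, earlier work gives no such limit for arbitrary observables and arbitrary inequalities. The converse shows that the quantum factor of two in (3), and the extra logarithm in (4), cannot be removed by finding a better TUR.

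**Formalism.—** We describe the mechanism here. Complete proofs are in the Supplemental Material (SM).

*From kernels to the matrix TUR.* For any operator $X$, set

$$
F_\lambda(X)=2\,\mathrm{Re}\,\mathrm{Tr}[X(\rho-\sigma)]-(1-\lambda)\mathrm{Tr}[\rho XX^\dagger]-\lambda\,\mathrm{Tr}[\sigma X^\dagger X].
$$

Write $d_{ij}=(1-\lambda)p_i+\lambda q_j$. Completing the square gives

$$
\chi^2_\lambda-F_\lambda(X)=\sum_{ij}d_{ij}\Big|\langle p_i|X|q_j\rangle-o_{ij}\frac{p_i-q_j}{d_{ij}}\Big|^2 . \tag{6}
$$

Take $X=z_0\mathbb 1+\sum_\mu z_\mu\theta_\mu$ with complex coefficients. Maximizing $F_\lambda$ over $z_0$ leaves

$$
2\,\mathrm{Re}\,x^Tz-z^\dagger\big[(1-\lambda)Y^T+\lambda Z+\lambda(1-\lambda)xx^T\big]z,
$$

whose maximum is $h_\lambda$. Hence $0\le h_\lambda\le\chi^2_\lambda$, and (5) follows.

*Cost of one kernel.* The maximizer in (6) is Hermitian for commuting states, so one observable makes $h_\lambda$ exact at a chosen $\lambda$. In general the maximizer has a Hermitian and an anti-Hermitian part, and this construction uses two observables.

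*From arbitrary TURs to two matrices.* The value (2) is convex in the data. Any accurate TUR can therefore be replaced by a linear one, described by two Hermitian matrices $a,b$ of size $k+1$. We test these matrices on a direct sum of qubit pairs. Pairs of pure states force the minimizers of the quadratic forms $ua+b$, for $u>0$, to span a large space. Pairs with one mixed state then produce about as many vectors that are independent of their own complex conjugates. This doubles the dimension.

**Properties of the optimal relation.—** The following hold in the setting of either theorem.

*(P1) Optimality of the explicit bound.* Using (5) in place of (2) leaves both asymptotic formulas in (3), and all bounds in Theorem 2, unchanged.

*(P2) Commutators are necessary.* Suppose that only means and symmetrized covariances are recorded. Then there are $\varepsilon_0>0$ and a pair of states for which no finite family of observables certifies the divergence to within $\varepsilon_0$.

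*(P3) Simple worst cases.* The lower bounds are witnessed by full-rank pairs that are direct sums of blocks of dimension at most two. They persist when both states are tensored with a common full-rank state.

**Application: certifying thermodynamic quantities.—** For Theorem 1, one only has to read off the endpoint exponents of $w_f$.

*Entropy production.* For a system and an environment evolving unitarily, the entropy production is $\Sigma=D(\rho'_{SE}\|\rho'_S\otimes\rho_E)$ [18]. A swap with $\rho_S=\rho$ and $\rho_E=\sigma$ gives $\Sigma=D(\sigma\otimes\rho\|\sigma\otimes\sigma)$. By (P3), the lower bound in (4) therefore applies to actual entropy production, even with joint system–environment observables. It holds for every fixed $C>1$, however close to equilibrium.

*Petz–Rényi.* For $0<\alpha<1$, the nonnegative divergence $D_\alpha=(1-\mathrm{Tr}\,\rho^\alpha\sigma^{1-\alpha})/[\alpha(1-\alpha)]$ has $w_f\propto\lambda^\alpha(1-\lambda)^{1-\alpha}$. Thus

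$$
N_f(\varepsilon)\sim\frac{\ln^2(1/\varepsilon)}{2\pi^2\alpha(1-\alpha)} .
$$

This is also the worst-case cost of bounding from above, to within $\varepsilon$, the generating function $\mathrm{Tr}[(\rho_f^{\rm th})^\alpha(\rho')^{1-\alpha}]$ of the nonequilibrium lag [18]. Here $\rho'$ is the driven state and $\rho_f^{\rm th}$ is the final Gibbs state. The worst case occurs because sudden quenches realize all full-rank pairs. The cost is asymptotically halved when $\rho'$ commutes with the final Hamiltonian.

*Squared Hellinger.* Here $\alpha=\beta=\tfrac12$. The optimal worst-case error with $k$ observables is $e^{-(\pi+o(1))\sqrt k}$ for commuting states and $e^{-(\pi+o(1))\sqrt{k/2}}$ in general.

**Conclusions.—** For the divergences of Theorem 1, the endpoint behavior of $w_f$ fixes how many observables a TUR needs, and noncommutativity asymptotically doubles that number. For the relative entropy of comparable states, noncommutativity changes the order of growth. We have not determined the constant in (4), where our bounds differ by a factor $3/2$. All results concern exact moments and observables chosen with knowledge of the states. The statistical cost of estimating the moments is a separate question.

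### References

[1] A. C. Barato and U. Seifert, Phys. Rev. Lett. **114**, 158101 (2015).

[2] J. Li, J. M. Horowitz, T. R. Gingrich, and N. Fakhri, Nat. Commun. **10**, 1666 (2019).

[3] D. S. P. Salazar, arXiv:2511.10817.

[4] D. Petz, Rep. Math. Phys. **23**, 57 (1986).

[5] A. Lesniewski and M. B. Ruskai, J. Math. Phys. **40**, 5702 (1999).

[6] T. Nishiyama and I. Sason, Entropy **22**, 563 (2020).

[7] A. Dechant, J. Phys. A **52**, 035001 (2019).

[8] A. M. Timpanaro, G. Guarnieri, J. Goold, and G. T. Landi, Phys. Rev. Lett. **123**, 090604 (2019).

[9] D. S. P. Salazar, Phys. Rev. E **114**, L022106 (2026); arXiv:2512.24956.

[10] F. Bach, arXiv:2605.10668; arXiv:2206.13285.

[11] W. Pusz and S. L. Woronowicz, Rep. Math. Phys. **8**, 159 (1975).

[12] H. Kosaki, J. Operator Theory **16**, 335 (1986).

[13] P. Brown, H. Fawzi, and O. Fawzi, Quantum **8**, 1445 (2024).

[14] H. Chen, arXiv:2612.37153.

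[15] D. J. Newman, Michigan Math. J. **11**, 11 (1964).

[16] J.-E. Andersson, J. Approx. Theory **76**, 219 (1994); H. Stahl, Acta Math. **190**, 241 (2003).

[17] O. Faust and H. Fawzi, arXiv:2305.12405.

[18] G. T. Landi and M. Paternostro, Rev. Mod. Phys. **93**, 035008 (2021).

[19] K. Löwner, Math. Z. **38**, 177 (1934).

---

# Supplemental Material

**Standing notation.** We write $t=e^s$ and $\lambda=t/(1+t)$, so that $d\lambda=\lambda(1-\lambda)\,ds$. Put

$$
V(s)=\max(-\alpha s,\beta s),\qquad \gamma=\max(\alpha,\beta),\qquad T=\lceil\gamma\rceil+2 .
$$

The function $V$ is $\gamma$-Lipschitz, and $\lambda^\alpha(1-\lambda)^\beta$ is within constant factors of $e^{-V(s)}$.

The parameter $L$ is large. The constant $c$ may change from line to line. It and all $O(\cdot)$ constants depend only on the weight, on $C$, and on an integer $J$ introduced below. They never depend on $k$, the states, or the dimension. A bar denotes entrywise complex conjugation, and $|z|_b^2=z^\dagger bz$.

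## I. A grid of likelihood ratios

The grid, and its use in Blaschke products, follow the approach of [15,16]. Let

$$
n(\ell)=\frac{(L-V(\ell))_+}{2\pi^2}.
$$

In each interval $[j,j+1)$ with $j\in\mathbb Z$, place the $n_j=\lceil n(j)\rceil$ points $j+i/n_j$, $0\le i<n_j$. List all points as $\ell_1<\dots<\ell_M$ and set $u_i=e^{\ell_i}$. Consecutive gaps lie in $[1/L,1]$, we have $V(\ell_i)\le L+\gamma$, and

$$
M=\Big(\frac1\alpha+\frac1\beta\Big)\frac{L^2}{4\pi^2}+O(L). \tag{S1}
$$

**Lemma 1.** *For all real $\ell$ and all $i$,*

$$
\prod_j\tanh^2\frac{\ell-\ell_j}{2}\le L^ce^{-(L-V(\ell))/2},\qquad
\prod_{j\ne i}\tanh^2\frac{\ell_i-\ell_j}{4}\ge L^{-c}e^{-(L-V(\ell_i))}. \tag{S2}
$$

*Proof.* For $\tau\in\{1,2\}$, let $\psi(y)=-\ln\tanh[\max(|y|,1/L)/(2\tau)]$. Its total variation is $O(\ln L)$, and $\int|y|\psi\,dy=O(1)$. Since $-\int_{\mathbb R}\ln\tanh(|y|/2)\,dy=\pi^2/2$,

$$
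\int\psi\,dy=\frac{\tau\pi^2}2+O\Big(\frac{\ln L}L\Big).
$$

In $\sum_j\psi(\ell-\ell_j)$, replace each term by its average over the corresponding grid cell. The total error is at most the variation of $\psi$, and the result is $\int n_{\lfloor y\rfloor}\psi(\ell-y)\,dy$. Now $n_{\lfloor y\rfloor}=n(\ell)+O(1+|\ell-y|)$ and $n(\ell)\le L$. Therefore

$$
\sum_j\psi(\ell-\ell_j)=\frac{\tau\pi^2}{2}\,n(\ell)+O(\ln L).
$$

Taking $\tau=1$ gives the first bound. Taking $\tau=2$ gives the second, because $|\ell_i-\ell_j|\ge1/L$ for $j\ne i$. ∎

## II. Construction of the observables

Given $t_1,\dots,t_m>0$, with repetitions allowed, let $\mathcal R$ be the space of functions $P(u)/\prod_j(u+t_j)$, where $P$ is a real polynomial of degree at most $m$. This space has dimension $m+1$ and contains $1$. Its elements are continuous on $[0,\infty]$. To $\varphi\in\mathcal R$ associate the operator

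$$
X_\varphi=\sum_{ij}\varphi(p_i/q_j)\,o_{ij}\,|p_i\rangle\langle q_j|,
$$

assigning the ratio $1$ when $p_i=q_j=0$.

Since $X_1=\mathbb 1$, all $X_\varphi$ lie in the complex span of $\mathbb 1$ and $2m$ Hermitian observables. For commuting states each $X_\varphi$ is Hermitian, so $m$ observables suffice. We use these observables in (5).

Suppose $t$ is not one of the $t_j$, and $R\in\mathcal R$ satisfies $R(-t)=1$. Then

$$
\varphi(u)=\frac{(1+t)(u-1)}{u+t}\,[1-R(u)]
$$

belongs to $\mathcal R$, and (6) gives

$$
\chi^2_\lambda-h_\lambda\le\chi^2_\lambda\,\max_{o_{ij}\ne0}R(p_i/q_j)^2 . \tag{S3}
$$

*Choice of poles.* Take the numbers $u_1,\dots,u_M$, together with $2T$ copies of $e^j$ for each integer $j\in[-L/\alpha-1,L/\beta]$. Then $m=M+O(L)$. Put $\Pi(u)=\prod_i(u-u_i)/(u+u_i)$, so that $\Pi(-t)\Pi(t)=1$. For $V(s)\le L$, set $t'=e^{\lfloor s\rfloor}$ and

$$
R(u)=\Pi(u)\,\Pi(t)\Big(-\frac ut\Big)^T\Big(\frac{t'-t}{u+t'}\Big)^{2T}.
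$$

Then $R\in\mathcal R$, and $R(-t)=1$ for all but finitely many $s$.

At $u=e^\ell$, the product of the last two factors is $O(e^{-T|\ell-s|})$. Lemma 1 and $V(\ell)\le V(s)+\gamma|\ell-s|$ give $R(u)^2\le L^ce^{V(s)-L}$ on $[0,\infty]$. Using also $h_\lambda\ge0$, we obtain

$$
D_f-\int_0^1w_fh_\lambda\,d\lambda\le\int_{\mathbb R}\min\{1,L^ce^{V(s)-L}\}\;w_f(\lambda)\,\lambda(1-\lambda)\,\chi^2_\lambda\,ds . \tag{S4}
$$

*Upper bounds in Theorem 1.* The identity

$$
\frac{(p-q)^2}{(1-\lambda)p+\lambda q}=\frac p{1-\lambda}+\frac q\lambda-\frac1{\lambda(1-\lambda)}\,\frac{pq}{(1-\lambda)p+\lambda q} \tag{S5}
$$

shows that $\lambda(1-\lambda)\chi^2_\lambda\le1$ for states. Hence (S4) is at most $L^ce^{-L}$. This is at most $\varepsilon$ for a suitable $L=\ln(1/\varepsilon)+O(\ln\ln(1/\varepsilon))$. Equation (S1) now gives both upper bounds.

*Upper bounds in Theorem 2.* The order constraints give $\chi_1^2=\mathrm{Tr}\,\rho^2\sigma^{-1}-1\le C-1$, and likewise $\chi_0^2\le C-1$. By convexity in $\lambda$, $\chi^2_\lambda\le C-1$ throughout. Thus

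$$
w_f(\lambda)\,\lambda(1-\lambda)\,\chi^2_\lambda\le C\lambda^2(1-\lambda).
$$

Apply (S4) with the grid for $(\alpha,\beta)=(2,1)$. It requires $2m\sim3\ln^2(1/\varepsilon)/(4\pi^2)$ observables.

For commuting states, only ratios in $[C^{-1},C]$ occur in (S3). Take all $t_j=1$ and

$$
R(u)=\Big[\frac{(u-1)(t-1)}{(u+1)(t+1)}\Big]^m .
$$

Since $D(\rho\|\sigma)\le\ln C$, the error with $m$ observables is at most $[(C-1)/(C+1)]^{2m}\ln C$. ∎

## III. Loewner matrices

Let $w$ be a weight as in Theorem 1, and define

$$
g(u)=\int_{\mathbb R}w(\lambda)\,\frac{(1+t)u}{u+t}\,ds . \tag{S6}
$$

The fraction is at most $1+u$, so $g(u)=O(1+u)$.

For a differentiable function $r$, we use the following variant of Loewner's kernel [19]:

$$
\Gamma_r(u,u')=\frac{u\,r(u')-u'\,r(u)}{u-u'},\qquad \Gamma_r(u,u)=r(u)-u\frac{dr}{du}(u).
$$

Let $\widehat\Gamma_r$ be the $M\times M$ matrix with entries $\Gamma_r(u_i,u_j)/\sqrt{(1+u_i)(1+u_j)}$.

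**Lemma 2.** $\widehat\Gamma_g\ge L^{-c}e^{-L}\,\mathbb 1$.

*Proof.* For $y\in\mathbb C^M$, put $E(t)=\sum_jy_ju_j/(u_j+t)$. By (S6),

$$
I:=\sum_{ij}\bar y_i\,\Gamma_g(u_i,u_j)\,y_j=\int w(\lambda)(1+t)|E(t)|^2\,ds .
$$

Fix $i$. Let $z_j=\sqrt{u_j}$ and $\Pi_i(z)=\prod_{j\ne i}(z-z_j)/(z+z_j)$. Consider the rational function

$$
\frac{E(-z^2)\,\Pi_i(z)}{z}\Big(\frac{4zz_i}{(z+z_i)^2}\Big)^T .
$$

It is $O(z^{-2})$ at infinity. Its only possible pole in $\mathrm{Re}\,z\ge0$ is $z_i$, with residue $-y_i\Pi_i(z_i)/2$. Integrating along the imaginary axis, where $|\Pi_i|=1$, gives

$$
|y_i\Pi_i(z_i)|\le\frac{4^T}\pi\int|E(e^s)|\,e^{-T|s-\ell_i|/2}\,ds .
$$

We also have

$$
w(\lambda)(1+t)\ge c^{-1}e^{-V(\ell_i)}(1+u_i)\,e^{-(\gamma+1)|s-\ell_i|}.
$$

Since $T\ge\gamma+2$, Cauchy–Schwarz yields

$$
(1+u_i)|y_i|^2\,\Pi_i(z_i)^2\le c\,e^{V(\ell_i)}I .
$$

The second bound in (S2) now gives $(1+u_i)|y_i|^2\le L^ce^LI$. Sum over the $M=O(L^2)$ indices. ∎

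*Test points.* Fix an integer $J\ge1$ and put

$$
\delta=e^{-L/J},\qquad U=\{u_i(1+j\delta):\ 1\le i\le M,\ 0\le j\le J+1\}.
$$

We will use the following interpolation fact twice.

**(I)** Let $\phi$ be analytic with $|\phi|\le K$ on $|y|<1/3$. Suppose $n\delta\le1/6$ and $|\phi(j\delta)|\le K\delta^{n+1}$ for $j=0,\dots,n$. Then, for $i\le n$, the $i$th Taylor coefficient of $\phi$ is $O_n(K\delta^{n+1-i})$.

Indeed, by Cauchy's estimates, the Taylor polynomial of degree $n$ is $O_n(K\delta^{n+1})$ at these $n+1$ points. Inverting a fixed Vandermonde matrix proves (I).

Call $r:(0,\infty)\to[0,\infty)$ *admissible* if, for each $u>0$, it extends analytically to $|z-u|<u/3$ with $|r(z)|\le2r(u)$. The functions $u/(A+Bu)$ with $A,B\ge0$ are admissible. So are their positive mixtures, including $g$.

**Lemma 3.** *If $r$ is admissible and $|r(u)-g(u)|\le\delta^{J+2}(1+u)$ on $U$, then $\widehat\Gamma_r\ge L^{-c}\delta^J\,\mathbb 1$ for large $L$.*

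*Proof.* The off-diagonal entries of $\widehat\Gamma_r-\widehat\Gamma_g$ have modulus at most

$$
\frac{2\delta^{J+2}}{1-e^{-1/L}}=O(\delta^{J+1}).
$$

For the diagonal entries, apply (I) to $\phi(y)=(r-g)(u_i(1+y))$, with $n=J+1$ and $K=O(1+u_i)$. They too are $O(\delta^{J+1})$.

The operator norm of the difference is therefore $O(L^2\delta^{J+1})$. Since $\delta^J=e^{-L}$ and $\delta$ is exponentially small in $L$, this is negligible against the bound in Lemma 2. ∎

Index the coordinates of $\mathbb C^{k+1}$ by $0,\dots,k$. Let $\mathcal A=\{W:W_0=1\}$ and $\mathcal Z=\{z:z_0=0\}$, and let $e_0$ be the zeroth unit vector.

**Lemma 4.** *Let $a,b\ge0$, and let $r(u)=\min_{W\in\mathcal A}W^\dagger(ua+b)W$, with minimizer $W(u)$. Then $r$ is admissible and*

$$
W(u')^\dagger b\,W(u)=\Gamma_r(u,u'). \tag{S7}
$$

*Proof.* First suppose $H=ua+b>0$, so that $1/r(u)=e_0^\dagger H^{-1}e_0$. For $|z-u|<u/3$ we can write $za+b=H^{1/2}(\mathbb 1+E)H^{1/2}$ with $\|E\|<1/3$. Hence

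$$
\Big|e_0^\dagger(za+b)^{-1}e_0-\frac1{r(u)}\Big|\le\frac1{2r(u)},
$$

which proves admissibility. In the singular case, replace $b$ by $b+\tau\mathbb 1$, let $\tau\downarrow0$, and use Vitali's theorem.

Stationarity gives $(ua+b)W(u)=r(u)e_0$. Therefore

$$
W(u')^\dagger(ua+b)W(u)=r(u),\qquad W(u')^\dagger(u'a+b)W(u)=r(u').
$$

Eliminating $a$ proves (S7) for $u\ne u'$. For the diagonal, note that $u'\mapsto W(u)^\dagger(u'a+b)W(u)$ is an affine majorant of $r$ that touches it at $u$. It is therefore the tangent line, whose intercept is $\Gamma_r(u,u)$. ∎

## IV. Reduction of an arbitrary TUR to a linear one

Formula (1) defines $D_f\in[0,\infty]$ for unnormalized positive semidefinite matrices. It is homogeneous of degree one and additive over direct sums. We work with a function $Q$ that differs from $-D_f$ by a linear combination of $\mathrm{Tr}\rho$ and $\mathrm{Tr}\sigma$.

For the relative entropy, take $Q=-D_f$. For Theorem 1, identity (S5) allows the choice

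$$
Q(\rho,\sigma)=\sum_{ij}|o_{ij}|^2\,q_j\,g(p_i/q_j)\ \ge0,
$$

where $g$ is given by (S6) with $w=w_f$. By dominated convergence, $q\,g(p/q)$ extends continuously to $p,q\ge0$ and vanishes when $pq=0$.

Put $\theta_0=\mathbb 1$. For Hermitian matrices $a,b$ of size $k+1$, define

$$
\begin{aligned}
\Lambda(\rho,\sigma,\theta)&=\sum_{\mu\nu}\big(a_{\mu\nu}\mathrm{Tr}\,\rho\theta_\nu\theta_\mu+b_{\mu\nu}\mathrm{Tr}\,\sigma\theta_\mu\theta_\nu\big)\\
&=\sum_{ij}v_{ij}^\dagger(p_ia+q_jb)\,v_{ij},\qquad v_{ij}=\big(\langle p_i|\theta_\mu|q_j\rangle\big)_{\mu=0}^k .
\end{aligned} \tag{S8}
$$

Let $G(\rho,\sigma)$ be the infimum of $\Lambda$ over Hermitian $\theta_1,\dots,\theta_k$ on the same space. When $o_{ij}\ne0$, the vector $W_{ij}=v_{ij}/o_{ij}\in\mathcal A$ is the vector version of the Nussbaum–Szkoła variable of [3].

A *block* is a nonzero pair of positive semidefinite matrices. For the relative entropy we require both to be positive definite. Given a finite list of blocks, append the same blocks with their two members exchanged, and let $P$ be the resulting length. Rescale each block to total trace $2/P$ and take the direct sum. This gives a pair of states, which we call the *test pair*.

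If the test pair is singular, we mix both states with a small amount of the maximally mixed state, as specified in the next proof. The duality used there is a quantum counterpart of the moment duality in [10].

**Lemma 5.** *Suppose $k$ observables certify the divergence of the test pair to within $\varepsilon$. After possibly decreasing $k$, there are Hermitian $a,b$, nonnegative on $\mathcal Z$, such that*

$$
G\ge Q\ \text{ on all positive semidefinite pairs},\qquad
G\le Q+P\varepsilon\,\mathrm{Tr}(\rho+\sigma)\ \text{ on each block }(\rho,\sigma). \tag{S9}
$$

*Proof.* Discard observables until $\theta_0,\dots,\theta_k$ are linearly independent. This does not change (2). The moment matrices

$$
A_{\mu\nu}=\mathrm{Tr}\,\rho\theta_\mu\theta_\nu,\qquad B_{\mu\nu}=\mathrm{Tr}\,\sigma\theta_\mu\theta_\nu
$$

of the full-rank test pair are then positive definite. They lie in the real vector space of Hermitian matrices with real zeroth row.

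Let $Q^*(A,B)$ be the supremum of $Q$ over all unnormalized realizations of $(A,B)$. Scaling and direct sums make $Q^*$ homogeneous and concave. Since $D_f\ge0$, we have $Q^*<\infty$.

We check that $Q^*>-\infty$ whenever $A,B>0$. Write $A$ as the Gram matrix of vectors $\psi_\mu$. Since $\langle\psi_0|\psi_\mu\rangle$ is real, there are Hermitian $\theta_\mu$ with $\theta_\mu\psi_0=\psi_\mu$. So $(A,\tau A)$ is realized by multiples of $|\psi_0\rangle\langle\psi_0|$, with finite divergence. For small $\tau>0$, any positive definite pair has the form $(A_1,\tau A_1)+(\tau B_1,B_1)$ with $A_1,B_1>0$. This proves the claim.

The observed data are thus interior to the domain of $Q^*$. A supporting linear functional there has the form (S8). It gives $G\ge Q$ everywhere, and $G\le Q+\varepsilon$ on the test pair.

Next take positive definite diagonal qubit matrices, and let $\theta_1,\dots,\theta_k$ have zero diagonal and off-diagonal entry $z\in\mathcal Z$. Then $\Lambda$ is a constant plus

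$$
z^\dagger(p_1a+q_2b)z+\bar z^\dagger(p_2a+q_1b)\bar z .
$$

This expression is bounded below in $z$, hence nonnegative. Letting three of the four eigenvalues tend to zero shows that $a,b\ge0$ on $\mathcal Z$.

In a direct sum, matrix elements of $\theta$ between different summands have $v_{ij}\in\mathcal Z$. They contribute nonnegatively to (S8). Therefore $G-Q$ is nonnegative, homogeneous, and superadditive over direct sums. A gap of at most $2\varepsilon$ on the direct sum then implies (S9).

It remains to treat a singular direct sum $(\rho,\sigma)$, which occurs only in Theorem 1. Let $(\rho_\tau,\sigma_\tau)$ be its mixture with weight $\tau$ on the maximally mixed state. Since $G$ is concave and nonnegative,

$$
(1-\tau)\,G(\rho,\sigma)\le G(\rho_\tau,\sigma_\tau)\le Q(\rho_\tau,\sigma_\tau)+\varepsilon .
$$

By continuity of $Q$, we can fix $\tau$ before the observables are chosen so that this implies $G(\rho,\sigma)\le Q(\rho,\sigma)+2\varepsilon$. ∎

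*Parameters.* In the rest of the SM we fix $J$ and set

$$
L=\frac{\ln(1/\varepsilon)}{1+6/J},\qquad\text{so that }\ \varepsilon=\delta^{J+6}.
$$

All our lists have $P=O(L^2)$. For small $\varepsilon$, therefore,

$$
\eta:=P\varepsilon\le\delta^{J+5}.
$$

We bound $k$ below in terms of $M$. The stated lower bounds then follow from (S1), by letting first $\varepsilon\to0$ and then $J\to\infty$.

## V. Lower bounds in Theorem 1

**(A) Commuting states.** Use the scalar blocks $(u,1)$ for $u\in U$. The inequalities $G(1,0)\ge0$ and $G(0,1)\ge0$ show that $\mathrm{Re}\,a$ and $\mathrm{Re}\,b$ are positive semidefinite.

For real matrices the minimum in Lemma 4 is attained at a real vector. Hence $G(u,1)$ is the function $r$ of that lemma for $(\mathrm{Re}\,a,\mathrm{Re}\,b)$. By (S9), $0\le r-g\le\eta(1+u)$ on $U$.

Lemma 3 shows that $\widehat\Gamma_r$ has rank $M$. By (S7), its rank is at most $k+1$. Thus

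$$
\boxed{k\ge M-1.}
$$

**(B) General states.** Let $|\pm\rangle=(|1\rangle\pm|2\rangle)/\sqrt2$. Use three kinds of blocks:

1. the scalar pairs $(1,0)$ and $(0,1)$;
2. the pure pairs $(u|+\rangle\langle+|,\ |1\rangle\langle1|)$ for $u\in U$;
3. the pairs $(|+\rangle\langle+|,\ \mathrm{diag}(1/u_i,1/u_{i+1}))$ for $1\le i<M$.

*Step 1: normal form.* Let $\mathcal A_{\mathbb R}=\mathcal A\cap\mathbb R^{k+1}$. The quadratic function $W^\dagger aW$ is nonnegative on $\mathcal A_{\mathbb R}$. It therefore attains its minimum $a_0=G(1,0)\in[0,\eta]$ at some $\xi_a\in\mathcal A_{\mathbb R}$. Stationarity gives $a\xi_a=a_0e_0+iy$, with $y$ real and $y^T\xi_a=0$.

Replace $a$ by $a-i(ye_0^T-e_0y^T)$. This changes neither $\Lambda$ nor the form on $\mathcal Z$, and now $a\xi_a=a_0e_0$. Consequently $a\ge0$, and

$$
W^\dagger aW=a_0+|W-\xi_a|_a^2\qquad(W\in\mathcal A). \tag{S10}
$$

Do the same for $b$, obtaining $b_0\in[0,\eta]$ and $\xi_b$. Let $r$ and $W(u)$ be as in Lemma 4 for these matrices $a,b$.

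*Step 2: pure states determine the complex minimum $r$.* Consider the qubit pair $(u|\psi\rangle\langle\psi|,\ |\phi\rangle\langle\phi|)$ with $\langle\psi|\phi\rangle=\sqrt\omega$ and $0<\omega<1$. Put $\kappa=\omega/(1-\omega)$ and $W=W_{11}=\langle\psi|\theta|\phi\rangle/\sqrt\omega$. Then

$$
\langle\psi|\theta|\psi\rangle=\omega W+(1-\omega)W_{12},\qquad
\langle\phi|\theta|\phi\rangle=\omega W+(1-\omega)W_{21}.
$$

Since $\psi,\phi$ form a basis, these two vectors range freely over $\mathcal A_{\mathbb R}$, while $W$ ranges freely over $\mathcal A$. Equivalently,

$$
W_{12}-\xi_a=\kappa(\xi-W),\qquad W_{21}-\xi_b=\kappa(\xi'-W),
$$

with arbitrary $\xi,\xi'\in\mathcal A_{\mathbb R}$. Substituting in (S8) and (S10) gives

$$
\frac G\omega=\frac{ua_0+b_0}\kappa+\Phi_\kappa,\qquad
\Phi_\kappa=\inf_{W\in\mathcal A}\big[W^\dagger(ua+b)W+\kappa\,S(W)^2\big], \tag{S11}
$$

where

$$
S(W)^2=u\min_{\xi\in\mathcal A_{\mathbb R}}|W-\xi|_a^2+\min_{\xi'\in\mathcal A_{\mathbb R}}|W-\xi'|_b^2 .
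$$

In contrast, $Q/\omega=g(u)$ does not depend on $\kappa$. We exploit this by comparing two overlaps.

The function $S$ is $1$-Lipschitz for the seminorm $|\cdot|_{ua+b}$, and

$$
W^\dagger(ua+b)W=r(u)+|W-W(u)|^2_{ua+b}.
$$

With $S_0=S(W(u))$, it follows that

$$
\Phi_{1/4}\le r(u)+\tfrac14S_0^2,\qquad
\Phi_1\ge r(u)+\min_{d\ge0}\big[d^2+(S_0-d)_+^2\big]=r(u)+\tfrac12S_0^2 .
$$

Therefore $2\Phi_{1/4}-\Phi_1\le r(u)\le\Phi_1$.

The inequality $G\ge Q$ at $\kappa=1/4$ gives $\Phi_{1/4}\ge g(u)-4(ua_0+b_0)$. For $u\in U$, the blocks of the second kind give $\Phi_1\le g(u)+\eta(1+u)-(ua_0+b_0)$. Since $0\le ua_0+b_0\le\eta(1+u)$, we conclude that

$$
|r(u)-g(u)|\le8\eta(1+u)\qquad(u\in U). \tag{S12}
$$

Write $\|y\|^2=\sum_i(1+u_i)|y_i|^2$. Lemmas 3 and 4 now give

$$
\Big|\sum_{i=1}^My_iW(u_i)\Big|_b\ge L^{-c}\delta^{J/2}\|y\| . \tag{S13}
$$

*Step 3: mixed states separate vectors from their conjugates.* Take a block of the third kind, and write $u=u_i$ and $u'=u_{i+1}$, so that $u<u'\le eu$. Choose $\theta$ attaining $G$, which is possible because $\Lambda$ is a nonnegative quadratic function. With $\theta_{mn}=\langle m|\theta|n\rangle$,

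$$
W_{11}=\theta_{11}+\theta_{21},\quad W_{12}=\theta_{22}+\theta_{12},\quad
W_{21}=\theta_{11}-\theta_{21},\quad W_{22}=\theta_{22}-\theta_{12}.
$$

Hermiticity therefore imposes the relation

$$
\zeta_i:=W_{11}-W_{12}\in\mathcal Z,\qquad \bar\zeta_i=W_{21}-W_{22}. \tag{S14}
$$

By (S8),

$$
2G\ge\frac{r(u)+|W_{11}-W(u)|_b^2+|W_{21}|_b^2}{u}+\frac{r(u')+|W_{12}-W(u')|_b^2+|W_{22}|_b^2}{u'} .
$$

On this block $2Q=g(u)/u+g(u')/u'$. By (S9) and (S12), the four squared seminorms, with their weights $1/u$ and $1/u'$, sum to at most $20\eta(1+1/u)$. Their unweighted sum is thus at most $55\eta(1+u)$. Hence

$$
\big|\zeta_i-W(u_i)+W(u_{i+1})\big|_b^2\le110\eta(1+u_i),\qquad |\bar\zeta_i|_b^2\le110\eta(1+u_i). \tag{S15}
$$

*Step 4: dimension count.* For $y\in\mathbb C^{M-1}$, put $y_0=y_M=0$ and $d_i=y_i-y_{i-1}$. Then

$$
\sum_{i<M}y_i\,[W(u_i)-W(u_{i+1})]=\sum_{i\le M}d_iW(u_i).
$$

Since $y_i=-\sum_{j>i}d_j$ and the $u_j$ increase, $\|y\|\le M\|d\|$. Recall that $\eta\le\delta^{J+5}$. For large $L$, (S13) and (S15) give

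$$
\Big|\sum_iy_i\zeta_i\Big|_b\ge L^{-c}\delta^{J/2}\|y\|,\qquad
\Big|\sum_iy_i\bar\zeta_i\Big|_b\le L^c\delta^{(J+5)/2}\|y\| . \tag{S16}
$$

Suppose $\sum_iy_i\zeta_i+\sum_iy_i'\bar\zeta_i=0$. After conjugating this relation if necessary, we may assume $\|y\|\ge\|y'\|$. For large $L$, (S16) then forces $y=0$, and hence $y'=0$.

The $2(M-1)$ vectors $\zeta_i,\bar\zeta_i$ are thus linearly independent in the $k$-dimensional space $\mathcal Z$. Therefore

$$
\boxed{k\ge2M-2.}
$$

This completes the proof of Theorem 1. ∎

## VI. Lower bound in Theorem 2

We apply Sections I and III to the auxiliary weight $w=\lambda(1-\lambda)$. For this weight, $M=L^2/(2\pi^2)+O(L)$ and

$$
g(u)=\int_0^1\frac{u\,d\lambda}{(1-\lambda)u+\lambda}=\frac{u\ln u}{u-1}.
$$

Consider the qubit pairs

$$
\sigma_u=\begin{pmatrix}1&0\\0&u\end{pmatrix},\qquad
\rho_{u,y}=\begin{pmatrix}1&y\sqrt u\\y\sqrt u&u\end{pmatrix},\qquad -1<y<1 .
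$$

They satisfy $(1-|y|)\sigma_u\le\rho_{u,y}\le(1+|y|)\sigma_u$. As blocks, take $u\in U$ and $y=j\delta$ with $0\le j\le J+4$. For small $\varepsilon$, the test pair satisfies $C^{-1}\sigma\le\rho\le C\sigma$.

We need one fact about quadratic forms.

**(II)** Let $E_0,E_1$ be real quadratic forms on a finite-dimensional space with $|E_1|\le E_0$, and let $l$ be linear. If the left side below is finite for all $|y|<1$, then

$$
\sup\,[\,2y\,l-E_0-yE_1\,]=y^2\int_{-1}^1\frac{d\pi(\tau)}{1+\tau y},
$$

where $\pi$ is a positive measure of mass $\sup[2l-E_0]$.

To see this, note that finiteness forces $l$ to vanish on $\ker E_0$. Pass to the quotient by this kernel and diagonalize $E_1$ relative to $E_0$.

*The divergence.* Apply (II) to $\chi^2_\lambda=\max_XF_\lambda(X)$, with

$$
E_0+yE_1=(1-\lambda)\mathrm{Tr}\,\rho_{u,y}XX^\dagger+\lambda\,\mathrm{Tr}\,\sigma_uX^\dagger X .
$$

This form is nonnegative for $|y|\le1$, so $|E_1|\le E_0$. Integrating against $\lambda\,d\lambda$ gives

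$$
D(\rho_{u,y}\|\sigma_u)=y^2\int\frac{d\pi_u(\tau)}{1+\tau y}. \tag{S17}
$$

The mass of $\pi_u$ is

$$
\int_0^1\lambda\Big[\frac u{1-\lambda+\lambda u}+\frac u{(1-\lambda)u+\lambda}\Big]d\lambda=g(u).
$$

*The linear TUR.* Take $a,b$ from Lemma 5. Let $\xi$ minimize $W^\dagger(a+b)W$ over real $W\in\mathcal A$, with value $G_0=G(1,1)\ge0$. Write $\theta=\xi\mathbb 1+\tilde\theta$. Put $z=\langle1|\tilde\theta|2\rangle\in\mathcal Z$ and $v=2\,\mathrm{Re}(a\xi)$. Expanding (S8) and using the stationarity of $\xi$ gives

$$
\Lambda(\rho_{u,y},\sigma_u,\theta)=(1+u)G_0+2y\sqrt u\;v^T\mathrm{Re}\,z+E_0(\tilde\theta)+yE_1(\tilde\theta).
$$

The quadratic part is nonnegative for $|y|\le1$, because $a,b\ge0$ on $\mathcal Z$. Thus $|E_1|\le E_0$.

The form $E_0$ is the sum of a nonnegative form in the diagonal entries of $\tilde\theta$ and $z^\dagger(H+u\bar H)z$, where $H$ is the form $a+\bar b$ restricted to $\mathcal Z$. Since $G\ge Q>-\infty$, fact (II) applies:

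$$
G(\rho_{u,y},\sigma_u)=(1+u)G_0-y^2\int\frac{d\pi'_u(\tau)}{1+\tau y}. \tag{S18}
$$

The mass of $\pi'_u$ is

$$
r(u)=\sup_{z\in\mathcal Z}\big[2\sqrt u\,\mathrm{Re}\,v^Tz-z^\dagger(H+u\bar H)z\big].
$$

Neither $v$ nor $H$ depends on $u$. Diagonalize the nonnegative forms $H$ and $\bar H$ simultaneously by congruence. This writes $r$ as a sum of at most $k$ terms $u/(A_j+B_ju)$ with $A_j,B_j\ge0$. The kernel $\Gamma$ of such a term is

$$
\frac{B_j\,uu'}{(A_j+B_ju)(A_j+B_ju')},
$$

which has rank at most one. Hence $r$ is admissible and $\operatorname{rank}\widehat\Gamma_r\le k$.

*Comparison.* Fix $u\in U$, and let $\phi(y)=G-Q$ be the sum of (S17) and (S18). By (S9), $\phi\ge0$ on $(-1,1)$, and

$$
\phi(j\delta)\le2\eta(1+u)\le2\delta^{J+5}(1+u)\qquad(0\le j\le J+4).
$$

In particular $G_0\le2\eta$. The inequality $\phi(1/2)\ge0$ then gives

$$
r(u)\le6(1+u)G_0+3g(u)=O(1+u).
$$

So $\phi$ is analytic and $O(1+u)$ on $|y|<1/3$. Its coefficient of $y^2$ is $g(u)-r(u)$. Fact (I), with $n=J+4$, gives

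$$
|r(u)-g(u)|=O\big(\delta^{J+3}(1+u)\big).
$$

For large $L$, Lemma 3 applies, and $\widehat\Gamma_r$ has rank $M$. Therefore

$$
\boxed{k\ge M=\frac{L^2}{2\pi^2}+O(L).}
$$

This completes the proof of Theorem 2. ∎

## VII. Proofs of the properties

**SM–P1.** Section II uses only (5). The lower bounds hold for (2), which is at least the right side of (5).

**SM–P2.** With symmetrized data, the proof of Lemma 5 applies on the space of real symmetric moment matrices, and it produces real $a,b$. Fix $J=1$ and a sufficiently small $\varepsilon$. None of the thresholds above depends on $k$.

In Section V(B), Step 1 leaves $a,b$ real. Then $|\zeta_i|_b=|\bar\zeta_i|_b$, which contradicts (S16).

In Section VI, we have $H=\bar H$, so $r$ is a multiple of $u/(1+u)$. Then $\widehat\Gamma_r$ has rank at most one, which contradicts Lemma 3.

**SM–P3.** The test pairs have the stated form by construction. Tensoring both states with a common full-rank state gives a direct sum of multiples of the test pair, with weights summing to one. By homogeneity and superadditivity, $G-Q\le\varepsilon$ on the enlarged pair implies $G-Q\le\varepsilon$ on the test pair. The rest of the proof of Lemma 5, and both converse arguments, are unchanged. ∎
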